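\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtcolorbox{claimbox}{colback=blue!10,boxrule=0pt,sharp corners}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{AdamW Collapses Only through Parameter Symmetry,\\ in Every Analytic Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric parameter configurations are known to trap training and to reduce the complexity of a model. A theory of learning built on symmetry also needs the converse: that nothing else does so. We prove this converse for AdamW, assuming nothing about the architecture beyond analyticity. With any amount of continuous label noise and a batch size of at least two, the weights in every ergodic steady state have a density on the fixed subspace of a group of signed permutations, and this group is a symmetry of the model to first order around that subspace. The result covers transformers of any depth and width and arbitrary input distributions, and it involves no small-step or continuous-time limit. It follows that, from every initialization, a persistent loss of rank in a weight matrix, a representation or the tangent kernel requires an approach to a symmetric state. We also give a version for losses without label noise, and show that one random rotation of the coordinates eliminates every nonzero collapsed steady state.
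\end{abstract}

\section{Introduction}

A trained network often uses far fewer degrees of freedom than it has. Ziyin, Xu, Poggio and Chuang \cite{position} proposed that the breaking and restoration of parameter symmetry is the common cause, and asked for an explanation that does not depend on the details of the architecture. Their proposal concerns three kinds of structure:
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=14pt]
\item \textbf{Dynamics}: the set of parameters that training continues to explore;
\item \textbf{Complexity}: the effective number of parameters, and the rank of the tangent kernel;
\item \textbf{Representation}: the ranks of the weights and features of each layer.
\end{itemize}
Most of the theoretical evidence shows that symmetry is \emph{sufficient} for such structure. Symmetric subspaces are invariant under training \cite{simsek,remove}, and weight decay or gradient noise can make them attracting \cite{ziyin,chen}. This leaves open whether symmetry is \emph{necessary}. The gradient noise of a large model is very degenerate, so training might equally settle on a curved manifold or a fractal that has no relation to any group. We show that this cannot happen for AdamW \cite{adam,adamw}, the standard optimizer for transformers.

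\begin{claimbox}
\textbf{Main result:} In any analytic model trained by AdamW with label noise, the only exact constraints on the weights in a steady state are $\theta_i=0$ and $\theta_i=\pm\theta_j$. They come from a first-order symmetry of the model, and the weights have a density in all remaining directions.
\end{claimbox}

The closest earlier converse is due to Zhao, Luo and Zhang \cite{zhao}. They use geometric control theory to prove that the data-independent invariant manifolds of gradient flow on generic two-layer networks all arise from symmetry. Our theorem concerns a different optimizer. It holds for every analytic architecture and for each fixed data distribution, and it describes stationary laws, which could be singular without lying on any proper submanifold. For Adam, Ramachandran and Sra \cite{sra} note that coordinate permutations give invariant sets, and they obtain a conditional criterion for these sets to trap the iterates. We show that, once signs and first-order symmetries are included, there is nothing else to collapse onto. Stationary laws of nonconvex SGD have been studied under nondegenerate noise \cite{yu,azizian} and for separable objectives \cite{shirokoff}. Neither assumption is available here.

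Section~\ref{sec:setup} defines the setting. Section~\ref{sec:phases} gives the main theorem, and Section~\ref{sec:complexity} applies it to individual training runs. Section~\ref{sec:mechanism} explains the mechanism and how to control it. The last section discusses limitations. All proofs are in the appendix.

\section{Parameter Symmetry under AdamW}\label{sec:setup}

Let $f(\theta,x)\in\R^q$ be a model with parameters $\theta\in\R^N$. The inputs lie in a separable metric space, and $\cX$ is the support of their distribution, which may be finite. We assume that $f(\cdot,x)$ is real analytic on $\R^N$, and that $f$ and its $\theta$-derivatives are continuous in $(\theta,x)$. This allows any combination of linear layers, convolutions, weight sharing, residual connections, softmax attention, GELU, SiLU, tanh, and normalization with a positive stabilizing constant.

At each step we draw $B$ independent samples $(x,y)$ and let $g_t$ be the average gradient of $\frac12\|f(\theta_{t-1},x)-y\|^2$. Products, quotients and roots of vectors are taken entrywise. AdamW is the Markov chain $s_t=(\theta_t,m_t,v_t)$ given by
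\begin{equation}\label{eq:adam}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
\theta_t=\lambda\theta_{t-1}-\frac{\eta\,m_t}{\sqrt{v_t}+\epsilon}.
\end{equation}
Here $\eta>0$ is the learning rate, $\gamma$ is the weight decay, $\lambda=1-\eta\gamma$, and $\epsilon\ge0$. The quotient is taken to be zero when its denominator vanishes. Unless stated otherwise, we assume
\begin{equation}\label{eq:hyper}
\lambda,\beta_2\in(0,1),\qquad 0<\beta_1<\lambda\sqrt{\beta_2}.
\end{equation}
For $(\beta_1,\beta_2)=(0.9,0.999)$, $(0.9,0.95)$ or $(0.95,0.95)$, this holds whenever $0<\eta\gamma\le0.02$. The usual bias corrections tend to one and do not affect steady states. We include them when we study trajectories.

\begin{definition}
A \emph{phase} is an ergodic stationary distribution of \eqref{eq:adam}.
\end{definition}

Every stationary distribution is a mixture of phases. For a group $G$ of signed permutation matrices, let $E_G$ be its fixed subspace and $P_G$ the orthogonal projection onto it. The subspaces $E_G$ are exactly those defined by equations of the forms $\theta_i=0$ and $\theta_i=\pm\theta_j$. Following Ref.~\cite{position}, we write $\Delta^G(\theta)=\|\theta-P_G\theta\|^2$ for the symmetry-breaking distance.

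\begin{definition}\label{def:sym}
A group $G$ of signed permutations is a \emph{first-order symmetry} of $f$ if, for all $Q\in G$ and $x\in\cX$, we have $f(Q\theta,x)=f(\theta,x)+O(\Delta^G(\theta))$ on bounded sets of $\theta$. We then call $E_G$ a \emph{symmetric subspace}.
\end{definition}

By Taylor expansion at $P_G\theta$, this is equivalent to
\begin{equation}\label{eq:tangent}
\nabla f_k(\theta,x)\in E_G\qquad\text{for all }\theta\in E_G,\ x\in\cX,\ k\le q.
\end{equation}
The notion is a version of the approximate symmetry of Ref.~\cite{chen} and the infinitesimal symmetry of Ref.~\cite{zhao}. The trivial group is allowed and gives $E_G=\R^N$. If AdamW starts in a symmetric subspace with zero moments, it stays there.

\paragraph{Example:} A transformer is exactly invariant under exchanging two heads, and under negating a query channel together with the matching key channel. The corresponding symmetric subspaces consist of models with two identical heads or with one unused channel. Negating all parameters of a GELU neuron is not an exact symmetry. It is a first-order symmetry, because the output of the neuron is quadratically small in its parameters. Its symmetric subspace consists of the models in which that neuron is dead.

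\section{Every Steady State Fills a Symmetric Subspace}\label{sec:phases}

We say that there is \emph{label noise} if the conditional law of $y$ given $x$ has a density. This covers online regression with noisy targets. It also covers a finite training set whose labels receive fresh noise at each step, however small and whether or not it is bounded.

\begin{theorem}\label{thm:main}
Assume label noise, $B\ge2$ and \eqref{eq:hyper}. For every phase there is a group $G$ of signed permutations such that $\theta\in E_G$ almost surely and the law of $\theta$ is absolutely continuous with respect to Lebesgue measure on $E_G$. If $\epsilon>0$, then $G$ is a first-order symmetry of $f$.
\end{theorem}

On $E_G=\{0\}$, Lebesgue measure means the point mass. For $\epsilon=0$, the proof shows that the gradient coordinates tied by $G$ are proportional, with constant ratios.

A phase without symmetry therefore has a density on all of $\R^N$. This is so even when the model has far more parameters than there are training points, and the noise covariance is singular everywhere. A phase with symmetry $G$ has exactly $\dim E_G$ degrees of freedom in its weights.

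\paragraph{Sharpness} First-order symmetry cannot be replaced by exact symmetry. Adding to $f$ an analytic function of order $\Delta^G$ leaves every phase on $E_G$ unchanged, and generally destroys exact invariance. On the other hand, $|G|^{-1}\sum_{Q\in G}f(Q\theta,x)$ is exactly symmetric and has the same values and gradients as $f$ on $E_G$. Within a phase, the two notions cannot be told apart.

The assumption $B\ge2$ is also needed. Let $f=\theta\cdot x$, with inputs $(1,1,1,1)$, $(1,1,-1,-1)$ and $(1,-1,1,-1)$. The only symmetric subspace is $\R^4$. For $B=1$, all entries of $g_t^2$ are equal, so every phase lies in the hyperplane $\theta_1+\theta_4=\theta_2+\theta_3$ spanned by the inputs.

\paragraph{Other Losses} The proof uses only that the gradient is a linear combination of the vectors $\nabla f_k(\theta,x_b)$ whose coefficients have a conditional density. It therefore applies to any analytic loss with continuously distributed sample weights, by taking $f$ to be the loss itself.

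A second result needs no such linear structure. Let a sample be a pair $(x,\xi)$, where $\xi$ has a conditional density on a connected open subset of a Euclidean space. Let the loss $\ell(\theta,x,\xi)$ be analytic in $(\theta,\xi)$, with jointly continuous derivatives. For example, $x$ may be an image with a hard label, $\xi$ an additive input perturbation, and $\ell$ the cross-entropy. Put $\Sigma(\theta)=\E\,\mathrm{Cov}(\nabla\ell\mid x)$ and
\[
\mathcal O=\{\theta:\ \Sigma_{ii}>0\text{ for all }i,\ \ \Sigma_{ij}^2<\Sigma_{ii}\Sigma_{jj}\text{ for all }i\ne j\},
\]
where we assume that $\Sigma$ is finite.

\begin{theorem}\label{thm:general}
Let $B\ge2$, $\beta_1,\beta_2\in(0,1)$, $\lambda\in(0,1]$ and $\epsilon\ge0$. Under any stationary distribution of AdamW on $\ell$, the law of $\theta$ restricted to $\mathcal O$ is absolutely continuous on $\R^N$.
\end{theorem}

Thus collapse requires a noiseless coordinate or a perfectly correlated pair of coordinates. Low rank of $\Sigma$ is not enough, since a covariance of rank two can satisfy the conditions of $\mathcal O$ in any dimension. The case $\lambda=1$ is Adam without weight decay.

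\section{Loss of Complexity Requires Symmetry}\label{sec:complexity}

Many structures of interest are described by an equation $\varphi(\theta)=0$ with $\varphi$ analytic. Examples are sparsity, alignment of two vectors, and balance between two layers. Low rank is another: for an analytic matrix $M(\theta)$, take $\varphi$ to be the sum of its squared $r\times r$ minors. By Theorem~\ref{thm:main}, such an equation has positive probability in a phase only if it holds on all of $E_G$. This applies in particular to the weight matrices, the feature matrices on a finite sample, and the empirical tangent kernel.

\begin{claimbox}
\textbf{One group determines all three hierarchies:} In a phase with group $G$, the weights fluctuate in $\dim E_G$ dimensions. The tangent kernel and every layer almost surely have the largest rank that they attain on $E_G$.
\end{claimbox}

The next theorem transfers this to approximate structure along a training run. It assumes neither stability nor convergence of the run. Define
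\[
\Delta_\varphi(\theta)=\min\{\Delta^G(\theta):\ G\text{ is a first-order symmetry and }\varphi\equiv0\text{ on }E_G\},\qquad\min\emptyset=\infty .
\]

\begin{theorem}\label{thm:path}
In the setting of Theorem~\ref{thm:main}, let $\epsilon>0$, let $\cX$ be compact, and let $\E\|y\|^2<\infty$. Then every symmetric subspace contains a phase. Moreover, for every analytic $\varphi:\R^N\to\R$ and every $\delta>0$, there is $\rho>0$ with the following property. From any $\theta_0$, with $m_0=v_0=0$ and with or without bias correction, almost surely
\begin{equation}
\limsup_{T\to\infty}\frac1T\,\#\{t\le T:\ |\varphi(\theta_t)|\le\rho\ \text{ and }\ \Delta_\varphi(\theta_t)\ge\delta\}\le\delta .
\end{equation}
\end{theorem}

Apart from a small fraction of steps, the $r$-th singular value of $M(\theta_t)$ can thus be very small only near a symmetric subspace on which $M$ has rank below $r$. Conversely, it is small near any such subspace by continuity. This gives a rigorous long-time form, for AdamW, of the claim in Ref.~\cite{position} that low-rank representations require symmetry.

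Collapse does occur from open sets of initializations. Suppose the labels are bounded and a block $w$ of parameters enters $f$ only at third order, as the weights of a SwiGLU unit do. The iterates are bounded (Appendix~\ref{app:path}), so the gradient of this block is $O(\|w\|^2)$. Let $m^w$ be its first moment and $V=\|w\|+\frac{\eta\beta_1}{\epsilon(\lambda-\beta_1)}\|m^w\|$. Then \eqref{eq:adam} gives $V_t\le\lambda V_{t-1}+O(V_{t-1}^2)$. A sufficiently small unit therefore dies at an exponential rate.

\section{Mechanism and Control}\label{sec:mechanism}

\paragraph{Mechanism:} The architecture drops out because the optimizer supplies all the nonlinearity that the proof needs. Suppose the weights were confined to a hypersurface with normal $p$. Stationarity implies that the responses of $\theta$ to the noise are orthogonal to $p$. It also implies that they remain so when $m$ is shifted along a gradient $c$ and $v$ is shifted, independently, along $c^2$. Along the line $v+\tau c^2$, the step size of coordinate $i$ has a square-root branch point at $\tau=-v_i/c_i^2$.

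An arbitrary model could in principle cancel this singularity, since later gradients depend on the step. We prevent this by first shifting $m_i$ to zero, which hides the singularity from the model. Weight decay then brings all the complex arguments close to the origin, where the model is holomorphic. The singularity can now be cancelled only by another coordinate with the same branch point. Such coincidences give the ties in Theorem~\ref{thm:main}.

\paragraph{Continuous Symmetries:} Ref.~\cite{position} suggests that the training method affects which symmetries are favored. Theorem~\ref{thm:main} gives a precise instance. Consider an attention logit $x^TW_QW_Kx'$ and the space of channel directions $z$ such that $W_Qz=0$ and $W_K^Tz=0$ almost surely in a phase. SGD commutes with rotations of the channels, so this space can have any orientation. For AdamW it is determined by $E_G$. It therefore belongs to a finite list and has a basis of integer vectors. This is consistent with the suggestion that Adam creates a privileged basis in transformers \cite{elhage}.

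\paragraph{Control:} Symmetries can be removed by moving the center of weight decay to a random point \cite{remove}, which changes the objective. With AdamW, a change of coordinates that preserves both the loss and the parameter norm is enough.

\begin{theorem}\label{thm:rotate}
Let $N\ge2$, and suppose that some $f_k(\cdot,x)$ with $x\in\cX$ is not a function of $\|\theta\|$ alone. For Haar-almost every $Q\in O(N)$, the model $f(Q\theta,x)$ has no symmetric subspace except $\R^N$ and possibly $\{0\}$. Under the assumptions of Theorem~\ref{thm:main} with $\epsilon>0$, the weights in each of its phases are either zero or have a density on $\R^N$.
\end{theorem}

An output bias excludes the zero phase. Rotation is not necessarily desirable, since it has been observed to slow Adam down \cite{xie-rot}. It does provide a way to test whether an observed structure depends on exact collapse.

\section{Outlook and Alternative Views}

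We have shown that symmetry accounts for all exact low-dimensional structure of the weights in the steady states of AdamW with label noise. Three limitations remain.

\paragraph{Approximate structure may have other causes:} A density can be concentrated in a thin neighborhood of a manifold, especially when $\eta$ is small. The threshold $\rho$ in Theorem~\ref{thm:path} depends on the problem and the hyperparameters. We give no estimate for it or for the time needed to reach the long-run regime.

\paragraph{Necessity is not selection:} The theorems list the possible subspaces. They do not say which one a given run approaches, whether it matches the complexity of the target, or how many phases it carries.

\paragraph{Other training setups may differ:} We do not treat ReLU, learning rates that decay to zero, or finite datasets with no continuous source of noise. Theorem~\ref{thm:main} also assumes that all parameters are decayed. Its statement is false for SGD, as the linear example in Section~\ref{sec:phases} shows. Finding the right statement for matrix-preconditioned optimizers is an open problem.

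\appendix
\section{Theory}

\subsection{AdamW as a Control System}\label{app:setup}

In both Theorem~\ref{thm:main} and Theorem~\ref{thm:general}, we can write $g_t=\Gamma(\theta_{t-1},X_t,e_t)$. Here the batches $X_t=(x_1,\dots,x_B)$ are independent with support $\cX^B$, the \emph{control} $e_t$ lies in a connected open set $\Xi$, and $\Gamma$ is analytic in $(\theta,e)$. For Theorem~\ref{thm:main},
\begin{equation}\label{eq:linear}
\Gamma(\theta,X,e)=\sum_{b,k}e_{bk}\nabla f_k(\theta,x_b),\qquad\Xi=\R^{Bq},
\end{equation}
and the realized control is $e_b=(f(\theta_{t-1},x_b)-y_b)/B$. For Theorem~\ref{thm:general}, $e=(\xi_1,\dots,\xi_B)$ and $\Gamma=\frac1B\sum_b\nabla\ell(\theta,x_b,\xi_b)$.

Each $e_t$ has a density given $X_t$ and the past. Hence $(e_1,\dots,e_t)$ has a density given $s_0,X_1,\dots,X_t$. Under this conditioning, an analytic function of the controls is either almost surely nonzero or zero on all of $\Xi^t$. This lets us use control values that the noise never produces.

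Fix a phase $\mu$ and let $(s_t)$ be the stationary chain. We use two elementary facts about a measurable real function $h$ of the state.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=30pt]
\item[(S1)] If $h(s_1)\le h(s_0)$ almost surely, then equality holds by stationarity, and $h$ is almost surely constant by ergodicity.
\item[(S2)] If $h(s_1)=b\,h(s_0)$ almost surely for some $b\in(0,1)$, then $h=0$ almost surely.
\end{itemize}
The set $\{i:v_i>0\}$ can only grow, so it is deterministic by (S1). Call the other coordinates \emph{dead}. Their gradients vanish almost surely, and so do their entries of $m$ and $\theta$ by (S2). We fix these parameters at zero and remove them. If none remain, $\theta=0$ and the density assertions are trivial. Otherwise, let $n$ be the number that remain. The chain lives on the open convex set $\cS=\R^n\times\R^n\times(0,\infty)^n$. Let $\pi$ denote the projection onto $\theta$.

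With $c_j=(1-\beta_j)/\beta_j$, one step of \eqref{eq:adam} is the composition $D\circ K_{X,e}$, where
\begin{equation}
K_{X,e}(s)=(\theta,\ m+c_1\Gamma,\ v+c_2\Gamma^2),\qquad
D(s)=\Big(\lambda\theta-\frac{\eta\beta_1m}{\sqrt{\beta_2v}+\epsilon},\ \beta_1m,\ \beta_2v\Big).
\end{equation}
Both maps are analytic on $\cS$, with invertible block-triangular Jacobians.

A \emph{word} $\omega$ is a finite sequence of pairs $(X,e)\in\cX^B\times\Xi$, and $\Psi_\omega$ is the composition of the corresponding steps. For each scalar control coordinate $a$ of $\omega$, define the analytic vector field
\[
Y_{\omega,a}(s)=\big(\partial_s\Psi_\omega(s)\big)^{-1}\partial_a\Psi_\omega(s).
\]
Let $\cV$ be the linear span of these fields, and $\cV(s)$ the space of their values at $s$. By the chain rule, $Y_{\omega\omega',a}=Y_{\omega,a}$ if $a$ belongs to $\omega$. If $a$ belongs to $\omega'$, then $Y_{\omega\omega',a}$ is the pullback of $Y_{\omega',a}$ by $\Psi_\omega$. In particular, $\cV$ is closed under these pullbacks. The fields of one-step words are
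\begin{equation}\label{eq:onestep}
\big(0,\ c_1\partial_a\Gamma,\ 2c_2\Gamma\,\partial_a\Gamma\big).
\end{equation}

These fields come from discrete-time control theory \cite{jakubczyk}. The use of recurrence to obtain accessibility \cite{albertini}, and of rank conditions to obtain densities \cite{meyn}, is also classical. We prove the versions that we need.

\subsection{The Directions Explored in a Phase}

Let $\omega_t$ be the realized word of the first $t$ steps. Let $T_t$ be the image of the derivative of $s_t=\Psi_{\omega_t}(s_0)$ with respect to $(e_1,\dots,e_t)$.

\begin{lemma}\label{lem:saturate}
$\Prob(T_t=\cV(s_t))\to1$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Put $A_t=\partial_s\Psi_{\omega_t}(s_0)$. Closure under pullback gives $A_t^{-1}\cV(s_t)\subseteq\cV(s_0)$, and equality holds almost surely by (S1) applied to the dimension. The spaces
\[
U_t=A_t^{-1}T_t=\operatorname{span}_a Y_{\omega_t,a}(s_0)
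\]
increase with $t$ and lie in $\cV(s_0)$. Hence $T_t\subseteq\cV(s_t)$. Their union $U_\infty$ is finite-dimensional, so $\Prob(U_t\ne U_\infty)\to0$.

For a state $s$ and a unit vector $z\in\cV(s)$, let $\chi(s,z)$ be the probability that $U_\infty\not\perp z$ for the chain started at $s$. Some field satisfies $z\cdot Y_{\omega,a}(s)\ne0$. This remains true for batches close to those of $\omega$, which occur with positive probability. For such batches, $z\cdot Y_{\omega,a}(s)$ is a nonzero analytic function of the controls, so it is almost surely nonzero. Thus $\chi(s,z)>0$. By Fatou's lemma, $\chi(s,\cdot)$ is lower semicontinuous, so $\chi(s)=\min_z\chi(s,z)>0$. We set $\chi(s)=1$ if $\cV(s)=0$.

If $T_t\ne\cV(s_t)$, choose a unit vector $z\in\cV(s_t)$ orthogonal to $T_t$. With conditional probability at least $\chi(s_t)$, some field of the realized future word has a value at $s_t$ that is not orthogonal to $z$. Its image under $A_t^{-1}$ lies in $U_\infty$ but not in $U_t$. Therefore
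\[
\E\big[\chi(s_t)\mathbf 1\{T_t\ne\cV(s_t)\}\big]\le\Prob(U_t\ne U_\infty)\to0 .
\]
The claim follows because $\chi(s_t)$ is positive and its law does not depend on $t$.
\end{proof}

Let $\cI$ be the set of analytic functions on $\cS$ that vanish $\mu$-almost everywhere, or equivalently on $\operatorname{supp}\mu$. Call $Z\in\cV$ \emph{vertical} if $\pi Z=0$ and $Z(s)$ depends only on $\theta$. Linear combinations of the fields \eqref{eq:onestep} are vertical.

\begin{lemma}\label{lem:tools}
The following statements hold.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item Let $E\subseteq\R^n$ be a subspace with orthogonal projection $P$, and let $A$ be a measurable set of states on which $\pi\cV(s)\supseteq E$ almost everywhere. Then the image of $\mu|_A$ under $s\mapsto P\theta$ is absolutely continuous on $E$.
\item If $h\in\cI$, then $h\circ\Psi_\omega\in\cI$ for every word $\omega$, and $Yh\in\cI$ for every $Y\in\cV$.
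\item For $\mu$-almost every $s$, and every vertical $Z$ with $s'=s+Z(s)\in\cS$, we have $\pi\cV(s')\subseteq\pi\cV(s)$, and every $h\in\cI$ vanishes at $s'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $s_0,X_1,\dots,X_t$, and let $\psi:\Xi^t\to\cS$ be the analytic map from the controls to $s_t$.

(a) If $s_t\in A$ and $T_t=\cV(s_t)$, then almost surely $P\pi\psi$ is a submersion onto $E$ at the realized control. Preimages of null sets under submersions are null. For a null set $\mathcal N\subset E$, this gives $\mu(A\cap\{P\theta\in\mathcal N\})\le\Prob(T_t\ne\cV(s_t))$, which tends to zero.

(b) Since $h(s_t)=0$ almost surely, $h\circ\psi$ vanishes identically for almost every $(s_0,X_1,\dots,X_t)$. By continuity, it does so for every $s_0\in\operatorname{supp}\mu$ and all batches. This is the first assertion. Differentiating in the controls shows that $dh(s_t)$ annihilates $T_t$. Lemma~\ref{lem:saturate} then gives $Yh=0$ almost everywhere.

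(c) We first show that, for almost every $s$, all iterated Lie brackets of fields in $\cV$ take values in $\cV(s)$. Let $r$ be the maximal rank of $d\psi$, which is attained outside a null set. Suppose that $T_t=\cV(s_t)$ has positive conditional probability. For each $Y\in\cV$, the minors of order $r+1$ of the matrix $[\,d\psi,\ Y\circ\psi\,]$ then vanish on a set of positive measure, and so vanish identically. Near a point of rank $r$, the image of $\psi$ is a submanifold, and every $Y\in\cV$ is tangent to it. The same is then true of all brackets. Thus, almost surely on $\{T_t=\cV(s_t)\}$, all brackets at $s_t$ lie in $\cV(s_t)$. Letting $t\to\infty$ proves the assertion.

Fix such an $s$ in $\operatorname{supp}\mu$. The segment $s+\tau Z(s)$, $0\le\tau\le1$, lies in $\cS$ and is an integral curve of $Z$. Since $\pi Z=0$, we have $\pi[Z,Y]=Z(\pi Y)$ for any field $Y$. For $Y\in\cV$, all derivatives of $\tau\mapsto\pi Y(s+\tau Z(s))$ at zero therefore lie in $\pi\cV(s)$. By analyticity, so does $\pi Y(s')$. Similarly, the derivatives of $\tau\mapsto h(s+\tau Z(s))$ at zero are $Z^jh(s)$, which vanish by (b). Hence $h(s')=0$.
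\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\cU$ be the linear span of the maps $\theta\mapsto\nabla f_k(\theta,x)$, for $x\in\cX$ and $k\le q$. Use \eqref{eq:linear} in \eqref{eq:onestep}, with $a=e_{1k}$. At $e=0$ we obtain $(0,\nabla f_k(\cdot,x_1),0)\in\cV$. Now set $e_{2k'}=1$, keep the other controls zero, and subtract. This gives $(0,0,\nabla f_k(\cdot,x_1)\nabla f_{k'}(\cdot,x_2))\in\cV$. Because $B\ge2$, the inputs $x_1,x_2$ are arbitrary. By bilinearity,
\begin{equation}\label{eq:vertical}
(0,u,0)\ \text{ and }\ (0,0,u^2)\ \text{ are vertical fields for every }u\in\cU.
\end{equation}

A step with zero control is $D$, whose iterates are
\begin{equation}\label{eq:drift}
D^k(s)=\big(\lambda^k[\theta-mF_k(\sqrt v)],\ \beta_1^km,\ \beta_2^kv\big),\qquad
F_k(r)=\eta\sum_{j=1}^k\frac{(\beta_1/\lambda)^j}{\beta_2^{j/2}r+\epsilon}.
\end{equation}
Pulling $(0,u,0)$ back by $D^k$ and multiplying by $\beta_1^k$ gives
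\begin{equation}\label{eq:response}
F_k(\sqrt v)\,u(\pi D^ks)\in\pi\cV(s)\qquad\text{for all }s\in\cS,\ u\in\cU,\ k\ge1.
\end{equation}

\paragraph{Step 1: A zero-one law.} \emph{If $h(\theta,v)$ is analytic on $\R^{2n}$ and $\mu(h=0)>0$, then $h\in\cI$.}

By ergodicity, $h(s_t)=0$ for infinitely many $t$, almost surely. Given $s_0$ and the batches, $h(s_t)$ is analytic in the controls. So, almost surely, whenever it vanishes it also vanishes for zero controls. Thus, for almost every $s$, we have $h(D^ks)=0$ for infinitely many integers $k$.

We interpolate in $k$, as in real versions of the Skolem--Mahler--Lech theorem \cite{scanlon}. By \eqref{eq:hyper}, $F=\lim_kF_k$ is analytic on $(0,\infty)$, and
\[
\pi D^ks=\lambda^k\big[\theta-mF(\sqrt v)\big]+\beta_1^k\,m\,F\big(\beta_2^{k/2}\sqrt v\big).
\]
This formula extends $h(D^ks)$ to an analytic function of $k\in\R$. If $\epsilon>0$, then $F$ is analytic at zero, so for large $k$ this function is a convergent power series in $\lambda^k$, $\beta_1^k$ and $\beta_2^{k/2}$. If $\epsilon=0$, then $F(r)$ is a multiple of $1/r$, and the same holds with $\beta_1/\sqrt{\beta_2}$ in place of $\beta_1$. Collecting terms gives an absolutely convergent sum $\sum_ja_j\nu_j^k$ with $\nu_1>\nu_2>\dots>0$. The first nonzero term would dominate for large $k$, contradicting the existence of arbitrarily large zeros. Hence the function vanishes identically, and $k=0$ gives $h(s)=0$.

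\paragraph{Step 2: The subspace.} Write $i\sim j$ if there is a constant $\kappa\ne0$ such that $u_i-\kappa u_j\in\cI$ for every $u\in\cU$. This is an equivalence relation. In each class $C$ choose a representative, denoted by the subscript $C$. Let $\kappa_i$ be the constants for which $u_i-\kappa_iu_C\in\cI$. By (S2), almost surely
\begin{equation}\label{eq:class}
m_i=\kappa_im_C,\qquad v_i=\kappa_i^2v_C\qquad(i\in C).
\end{equation}
If $\epsilon>0$, divide each class into \emph{blocks} on which $|\kappa_i|$ is constant. If $\epsilon=0$, let each class be a single block. Define
\[
E=\{\theta:\ \sgn(\kappa_i)\theta_i\text{ is constant on each block}\}.
\]
By \eqref{eq:class}, $m/(\sqrt v+\epsilon)\in E$. The distance from $\theta$ to $E$ is therefore multiplied by $\lambda$ at each step, and $\theta\in E$ almost surely by (S2).

\paragraph{Step 3: A gradient that separates the classes.} For each $i$, some $u\in\cU$ has $u_i\notin\cI$, since otherwise $i$ would be dead. We claim that if $i\not\sim j$, some $u\in\cU$ has $v_ju_i^2-v_iu_j^2\notin\cI$.

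Suppose not. Then $g_{t,i}^2/v_{t-1,i}=g_{t,j}^2/v_{t-1,j}$ almost surely, so $v_i/v_j$ is conserved. By (S1), it equals a constant $\kappa^2>0$. Thus $(u_i-\kappa u_j)(u_i+\kappa u_j)\in\cI$ for every $u$. By Step 1, one of the two factors lies in $\cI$. The vector space $\cU$ is then the union of two subspaces, and so it equals one of them. This means $i\sim j$, a contradiction.

Take a finite-dimensional subspace of $\cU$ containing a witness for each of these finitely many conditions. Evaluating each condition at a suitable point of $\operatorname{supp}\mu$ gives a nonzero polynomial on that subspace. A single $u$ therefore satisfies all the conditions, and we fix it. By Step 1 and \eqref{eq:class}, almost every state has the following properties. The vector $c=u(\theta)$ has no zero entry. The ratio $v_i/c_i^2$ takes one value $\tau_C>0$ on each class $C$, and these values are distinct.

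\paragraph{Step 4: The branch point.} Fix a state $s\in\operatorname{supp}\mu$ that satisfies \eqref{eq:class}, Step 3 and Lemma~\ref{lem:tools}(c). Let $p\perp\pi\cV(s)$. We show that $p\perp E$.

Fix a class $C$. The vector $\tilde m=m-(m_C/c_C)\,c$ vanishes on $C$. For $\tau>0$, put
\[
s(\tau)=(\theta,\ \tilde m,\ v+\tau c^2),\qquad r_i(\tau)=\sqrt{v_i+\tau c_i^2},\qquad
\Phi(\tau)=\pi D^ks(\tau)=\lambda^k\big[\theta-\tilde mF_k(r(\tau))\big],
\]
where $k$ will be chosen below. Since $\tilde m$ vanishes on $C$, the function $\Phi$ involves only the roots $r_j$ with $j\notin C$.

By \eqref{eq:vertical}, Lemma~\ref{lem:tools}(c) applies to $s'=s(\tau)$. Together with \eqref{eq:response}, it gives $\sum_ip_iF_k(r_i)u_i(\Phi)=0$. Together with Lemma~\ref{lem:tools}(b), it gives $u_i(\Phi)=\kappa_iu_C(\Phi)$ for $i\in C$. Hence
\begin{equation}\label{eq:key}
u_C(\Phi(\tau))\,R\big(\sqrt{\tau+\tau_C}\big)=-\sum_{j\notin C}p_jF_k(r_j(\tau))\,u_j(\Phi(\tau)),
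\qquad R(z)=\sum_{i\in C}p_i\kappa_iF_k(|c_i|z).
\end{equation}
The function $R$ is rational.

Consider the semicircle in the closed upper half-plane that joins $1$ to $-\tau_C$. By Step 3, it avoids the branch points of all $r_j$ with $j\notin C$. These roots therefore extend holomorphically to a thin simply connected neighborhood $\Omega$ of the semicircle, on which they are bounded away from zero and satisfy $|\arg r_j|\le2\pi/3$. In this sector, $|br+\epsilon|\ge b|r|/2$ for every $b>0$. By \eqref{eq:hyper}, the functions $F_k(r_j)$ are thus holomorphic and bounded on $\Omega$, uniformly in $k$. It follows that $\sup_\Omega\|\Phi\|=O(\lambda^k)$.

The map $u$ extends holomorphically to a complex polydisc around the origin. Choose $k$ so large that $\Phi(\Omega)$ lies in this polydisc and $u_C(\lambda^k\theta)\ne0$. The second requirement can be met because $b\mapsto u_C(b\theta)$ is analytic on $\R$ and nonzero at $b=1$, so it has finitely many zeros in $[0,1]$. Since $\Phi(\tau)\to\lambda^k\theta$ as $\tau\to+\infty$, the analytic function $u_C\circ\Phi$ is not identically zero on $(0,\infty)$. It is therefore not identically zero near $\tau=1$, nor on $\Omega$.

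Dividing \eqref{eq:key} by $u_C\circ\Phi$ shows that $R(\sqrt{\tau+\tau_C})$ extends from a neighborhood of $\tau=1$ to a single-valued meromorphic function on $\Omega$. Continue the square root along the semicircle and once around $-\tau_C$. It changes sign, so
\[
R(z)=R(-z).
\]

If $\epsilon=0$, then $R(z)$ is a nonzero multiple of $z^{-1}\sum_{i\in C}p_i\sgn\kappa_i$. This function is odd, so the sum vanishes.

If $\epsilon>0$, all poles of $R$ are on the negative real axis. Since $R$ is even, it has no poles. Group its terms by block, noting that different blocks have different values of $|c_i|$. Suppose some block has $\sum p_i\kappa_i\ne0$, and take the one with the largest $|c_i|$. Its pole at $z=-\epsilon/(\sqrt{\beta_2}\,|c_i|)$ is closer to zero than the pole of any other nonzero term, so it cannot cancel. This is a contradiction.

In both cases, $\sum p_i\sgn\kappa_i=0$ on every block of $C$. Since $C$ was arbitrary, $p\perp E$.

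\paragraph{Step 5: Conclusion.} We have shown that $\pi\cV(s)\supseteq E$ almost everywhere. By Lemma~\ref{lem:tools}(a) and Step 2, the law of $\theta$ has a density on $E$. Restore the dead coordinates as zeros. Then $E=E_G$, where $G$ is generated by the sign flips of the dead coordinates and the signed transpositions that fix $E$ within each block.

Finally, let $\epsilon>0$. A dead coordinate has $g_i=0$ almost surely. Since the controls have a density, $\partial_if_k(\theta,x)=0$ for almost every $(\theta,x)$, and by continuity for all $x\in\cX$. The other coordinates of $\nabla f_k$ satisfy the equations of $E$ by the definition of the blocks. Thus $\nabla f_k(\theta,x)\in E$ for a set of $\theta$ of positive measure in $E$. Analyticity extends this to all of $E$, which is \eqref{eq:tangent}. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

By ergodic decomposition, it suffices to treat a phase. If a coordinate $i$ is dead, then $\Sigma_{ii}=0$ almost surely and $\mathcal O$ has probability zero. We may therefore assume $n=N$.

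Let $L(\theta)$ be the span of the derivatives $\partial_\xi\nabla\ell(\theta,x,\xi)$ over all $x$ and $\xi$. Since the domain of $\xi$ is connected, it is also the span of the differences $\nabla\ell(\theta,x,\xi)-\nabla\ell(\theta,x,\xi')$. By analyticity in $\xi$ and continuity in $x$, it equals the range of $\Sigma(\theta)$. In \eqref{eq:onestep}, take $a$ to be a coordinate of $\xi_1$, and subtract two fields that differ only in $\xi_2$. This shows that the vertical fields take every value $(0,0,w)$ with
\[
w\in W=\operatorname{span}\{dd':\ d,d'\in L(\theta)\}.
\]

Let $s$ satisfy Lemma~\ref{lem:tools}(c), with $\theta\in\mathcal O$. Since every $\Sigma_{ii}$ is positive, the set $W_+$ of entrywise positive vectors in $W$ is nonempty, and it is open in $W$. No two coordinates are proportional on $W$. Otherwise $d_id_i'=b\,d_jd_j'$ for all $d,d'\in L(\theta)$, and fixing $d'$ with $d_i'\ne0$ would make $d_i$ and $d_j$ proportional on the range of $\Sigma$.

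Fix $w\in W_+$, an integer $k\ge1$, a word $\omega$ of length $k+1$, and a control coordinate $a$ of its last step. Start from $s_M=(\theta,m,v+Mw)$ and let $M\to\infty$. After $j\le k$ steps, the state is
\[
\big(\lambda^j\theta+O(M^{-1/2}),\ O(1),\ \beta_2^jMw+O(1)\big).
\]
With primes denoting the next state, the linearization of each step is
\[
\delta m'=\beta_1\delta m+O(\|\delta\theta\|),\quad
\delta v'=\beta_2\delta v+O(\|\delta\theta\|),\quad
\delta\theta'=\lambda\,\delta\theta-\frac{\eta\,\delta m'}{\sqrt{v'}+\epsilon}+O(M^{-3/2}\|\delta v'\|).
\]
Solve these equations backward from the vector \eqref{eq:onestep} at time $k$. By induction, $\delta\theta=O(M^{-1/2})$ and $\delta m,\delta v=O(1)$ at each time. We obtain
\[
\sqrt M\,\pi Y_{\omega,a}(s_M)\ \longrightarrow\ \Big(c_1\eta\sum_{j=1}^k\lambda^{-j}\beta_1^{j-k}\beta_2^{-j/2}\Big)\frac{\partial_a\Gamma(\lambda^k\theta,X_{k+1},e_{k+1})}{\sqrt w}.
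\]
By Lemma~\ref{lem:tools}(c), it follows that $d/\sqrt w\in\pi\cV(s)$ for all $d\in L(\lambda^k\theta)$ and $w\in W_+$.

Let $p\perp\pi\cV(s)$. Choose $w,w'\in W_+$ such that the ratios $w_i'/w_i$ are distinct. Then
\[
\sum_ip_id_i(w_i+\tau w_i')^{-1/2}=0\qquad(\tau\ge0).
\]
The Taylor coefficients at $\tau=0$ form a Vandermonde system, so $p_id_i=0$ for every $i$. For each $i$, there are $k\ge1$ and $d\in L(\lambda^k\theta)$ with $d_i\ne0$. This is immediate for $\lambda=1$. For $\lambda<1$, it follows from $\Sigma_{ii}(\theta)>0$ and analyticity along the line $\R\theta$. Hence $p=0$. Lemma~\ref{lem:tools}(a), with $E=\R^N$ and $A=\{\theta\in\mathcal O\}$, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

Since $\beta_1^2<\beta_2$ and the moments start at zero, the Cauchy--Schwarz inequality gives
\[
|m_t|\le C_0\sqrt{v_t},\qquad C_0=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.
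\]
Bias correction therefore changes the update of $\theta$ by $o(1)$, uniformly over trajectories, and
\[
\limsup_t\|\theta_t\|_\infty\le R_0=\eta C_0/(1-\lambda).
\]
Bounds of this kind are well known; see Ref.~\cite{xie}. For large $t$, compactness of $\cX$ gives $\|g_t\|^2\le C_1(1+\sum_b\|y_{t,b}\|^2)$. By the strong law of large numbers, $\limsup_T\frac1T\sum_{t\le T}\|v_t\|_1\le R_1$ almost surely. The constants $C_1$ and $R_1$ do not depend on $\theta_0$.

The empirical measures $\frac1T\sum_{t\le T}\delta_{s_t}$ are thus almost surely tight. Since $\epsilon>0$, the transition operator $\mathcal P$ of \eqref{eq:adam} preserves bounded continuous functions. For bounded Lipschitz $h$, the strong law for martingale differences gives $\frac1T\sum_{t\le T}(h-\mathcal Ph)(s_t)\to0$, and the $o(1)$ bias correction does not affect this limit. Applying this to a countable determining family shows that every limit point is stationary. All limit points therefore lie in
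\[
\mathcal M=\Big\{\mu\text{ stationary}:\ \|\theta\|_\infty\le R_0\text{ and }|m|\le C_0\sqrt v\ \ \mu\text{-a.s.},\ \ \textstyle\int\|v\|_1\,d\mu\le R_1\Big\},
\]
which is weakly compact. If the run starts in a symmetric subspace, its limit points are carried by that subspace, and so are their ergodic components. This proves the first assertion.

The closed sets $A_\rho=\{|\varphi|\le\rho,\ \Delta_\varphi\ge\delta\}$ decrease to $A_0$ as $\rho\downarrow0$. Consider a phase with group $G$. If $\varphi\equiv0$ on $E_G$, then $\Delta_\varphi=0$ almost surely. Otherwise $\varphi\ne0$ almost surely, by Theorem~\ref{thm:main}. In both cases $A_0$ is null, so it is null for every $\mu\in\mathcal M$.

The sets $\{\mu\in\mathcal M:\mu(A_\rho)\ge\delta\}$ are compact by the portmanteau theorem. They are nested and have empty intersection, so one of them, with $\rho>0$, is empty. Applying the portmanteau theorem to convergent subsequences of the empirical measures gives the stated bound. \qed

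\subsection{Proof of Theorem~\ref{thm:rotate}}

Spheres in $\R^N$ are connected, so there is $\theta_*\ne0$ at which $\nabla f_k(\theta_*,x)$ is not a multiple of $\theta_*$. Fix a subspace $E_G$ with $0<\dim E_G<N$. Each component of $O(N)$ contains a matrix $Q_0$ such that $Q_0E_G$ contains $\theta_*$ but not $\nabla f_k(\theta_*,x)$. Put $\theta'=Q_0^T\theta_*\in E_G$. The analytic map
\[
Q\mapsto(I-P_G)\,Q^T\nabla f_k(Q\theta',x)
\]
is nonzero at $Q_0$, and hence almost everywhere on that component. Wherever it is nonzero, \eqref{eq:tangent} fails for the rotated model. There are finitely many subspaces $E_G$, which proves the first assertion. The second follows from Theorem~\ref{thm:main}. \qed

\end{document}
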